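\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}

\begin{document}

\title[Isotropy minimizes intermittency]{Isotropy minimizes the intermittency of geometric Brownian motion on $\mathbf{SL}(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $F$ solve $dF=F\circ dB$, where $B$ is a centered Brownian motion on $\mathfrak{sl}(n)$. For the isotropic $B$ that comes from a critical drift-diffusion process, Kuzgun, Otto and Wagner found that $\E|F_\tau|^{2p}$ grows at the rate $\chi(p)=p+\frac{2p(p-1)}{n+2}$. We ask what this exponent means for a $B$ without symmetry, and find that it is extremal. For every covariance, the growth rate of the $2p$-th moment is a convex function of $\chi(p)$, $p\ge0$. Hence for $p\ge1$ it is at least $\chi(p)$ times the growth rate of the second moment.

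\smallskip
If one drops isotropy but retains $\E B_\tau B_\tau=0$ and $\E B_\tau^*B_\tau=\tau\,\id$, the comparison holds at every finite time. It comes with a gain, of optimal order, that vanishes only when an explicit quartic form is constant on the sphere. Under the same two assumptions, the non-tightness estimate for $|F_\tau|^2/\E|F_\tau|^2$ holds uniformly in the covariance.

\smallskip
We apply this to anisotropic divergence-free Gaussian drifts of critical scaling, with a non-degenerate, non-helical spectrum and small P\'eclet number. The non-tightness exponent of the drift-diffusion process turns out to be non-universal, and smallest for the isotropic ensemble.
\end{abstract}

\maketitle

\section{Introduction}

\noindent
Let $n\ge2$ and consider the $\mathbf{SL}(n)$-valued solution of the Stratonovich equation
\begin{align}\label{F}
dF=F_\tau\circ dB,\qquad F_0=\id,\qquad B_\tau=\sum_kA_kw^k_\tau .
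\end{align}
Here the $A_k$ are finitely many trace-free matrices and the $w^k$ are independent standard Brownian motions, so that $B$ is an arbitrary centered Brownian motion on $\mathfrak{sl}(n)$. In their work on a critical drift-diffusion process, Morfe, Otto and Wagner \cite{MOW25} were led to the unique $B$ with
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} $OBO^{-1}=_{\rm law}B$ for all $O\in\mathbf O(n)$,
\item\label{B2} $\E B_\tau B_\tau=0$,
\item\label{B3} $\E B_\tau^*B_\tau=\tau\,\id$.
\end{enumerate}
For this $B$ and integer $p\ge1$, Kuzgun, Otto and Wagner \cite{KOW26} proved that the Frobenius norm satisfies\footnote{We write $\lesssim$ for an inequality up to a constant and $\sim$ for a two-sided one. These constants, as well as $c>0$ and $C$, depend only on $n$, on any subscripts and, where the drift $b$ is involved, on the number $K$ in \eqref{Gamma}. Integrals without a domain are averages over the unit sphere.}
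\begin{align*}
\E|F_\tau|^{2p}\sim_pe^{\chi(p)\tau},\qquad\chi(p):=p+\frac{2p(p-1)}{n+2}=\frac{p(2p+n)}{n+2}.
\end{align*}
Their argument rests on \ref{B1}, which makes the spectrum of $F^*F$ a Markov process. We ask whether breaking \ref{B1} can reduce the intermittency. It cannot. To state this, set
\begin{align*}
\Lambda(p):=\lim_{\tau\uparrow\infty}\frac1\tau\ln\E|F_\tau|^{2p}\qquad(p\ge0),
\end{align*}
where the limit exists by submultiplicativity. The first result uses none of \ref{B1}--\ref{B3}, and no non-degeneracy.

\begin{proposition}[Convexity]\label{P1}
For every centered Brownian motion $B$ on $\mathfrak{sl}(n)$, the rate $\Lambda(p)$ is a convex function of $\chi(p)$ for $p\ge0$. In particular,
\begin{align}\label{univ}
\Lambda(p)\ge\chi(p)\Lambda(1)\quad\text{for }p\ge1,\qquad
\Lambda(p)\le\chi(p)\Lambda(1)\quad\text{for }0\le p\le1 .
\end{align}
\end{proposition}

\noindent
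H\"older's inequality gives only $\Lambda(p)\ge p\Lambda(1)$ for $p\ge1$. By \eqref{univ}, any exponential growth of the second moment forces at least the anomaly found in \cite{KOW26}.

\medskip\noindent
Under \ref{B2} and \ref{B3} one has $\E|F_\tau|^2=ne^\tau$, and we can say more. Define
\begin{align}\label{kappa}
\delta(\theta):=(n+2)\,\E(\theta\cdot B_1\theta)^2-1\quad(|\theta|=1),\qquad\kappa:=\int\delta^2 .
\end{align}
We will see that $\int\delta=0$. Thus $\kappa=0$ if and only if the quartic form $\E(\theta\cdot B_1\theta)^2$ is constant on the sphere, as it is under \ref{B1}. At finite times, the natural moments are
\begin{align}\label{M}
M_p(\tau):=\E\int|F_\tau\theta|^{2p}d\theta,\qquad\text{for which}\quad M_p(\tau)\le\E|F_\tau|^{2p}\lesssim_pM_p(\tau)\quad(p\ge0).
\end{align}

\begin{proposition}[Intermittency]\label{P2}
There are $c_0(n)>0$ and $C_0(n)$ such that, under \ref{B2} and \ref{B3}, for all $\tau\ge0$ and all real $p>0$ with $p\ne1$,
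\begin{align}\label{renyi}
\frac1{p(p-1)}\ln\frac{M_p(\tau)}{M_1(\tau)^p}\ \ge\ \frac{2\tau}{n+2}+(c_0\kappa\tau-C_0)_+ .
\end{align}
Equality holds if $\kappa=0$. Hence, for any such $p$, we have $\Lambda(p)=\chi(p)$ if and only if $\kappa=0$.
\end{proposition}

\begin{remark}\label{R}
For $n=2$, conditions \ref{B2} and \ref{B3} say that the symmetric and skew parts of $B$ are independent and fix their total variances. Up to a rotation, this leaves the family
\begin{align*}
A_1=\sqrt\alpha\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
A_2=\sqrt{\tfrac12-\alpha}\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
A_3=\tfrac1{\sqrt2}\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad 0\le\alpha\le\tfrac12 .
\end{align*}
Here $\kappa=\frac12(4\alpha-1)^2$, so the isotropic motion is the only minimizer. The generator $\frac12\sum_k(A_kx\cdot\nabla)^2$ maps $P=x_1^4+x_2^4$ to $6\alpha P+12(1-\alpha)Q$, and $Q=x_1^2x_2^2$ to $(1-\alpha)P-6\alpha Q$. Therefore $\Lambda(2)=\sqrt{9+6\kappa}$, and the order $\kappa$ of the gain in \eqref{renyi} cannot be improved. In higher dimensions there can be further minimizers, such as the suitably normalized standard Brownian motion on $\mathfrak{sl}(m,\mathbb C)\subset\mathfrak{sl}(2m)$.
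\end{remark}

\noindent
The property of $F$ that passes to the drift-diffusion process in \cite{MOW25} is non-tightness. It concerns the fraction of the second moment that lies below a power of the mean,
\begin{align*}
m_\tau(\gamma):=\frac{\E|F_\tau|^2I\big(\frac1n|F_\tau|^2\le(\E\frac1n|F_\tau|^2)^\gamma\big)}{\E|F_\tau|^2},
\end{align*}
where $I$ denotes the indicator of an event.

\begin{proposition}[Non-tightness]\label{P3}
Under \ref{B2} and \ref{B3}, for all $\tau>0$,
\begin{align}\label{half}
m_\tau\Big(\frac{n+4}{n+2}\Big)\le\frac12+\frac{C(n)}{\sqrt\tau}.
\end{align}
For every $\gamma<\frac{n+4}{n+2}+c_0\kappa$, the fraction $m_\tau(\gamma)$ decays exponentially as $\tau\uparrow\infty$. If $\kappa=0$, it tends to $\frac12$ for $\gamma=\frac{n+4}{n+2}$ and to $1$ for $\gamma>\frac{n+4}{n+2}$.
\end{proposition}

\noindent
Estimate \eqref{half} contains \cite[Proposition 2]{KOW26}, with the same rate and without \ref{B1}.

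\medskip\noindent
Conditions \ref{B2} and \ref{B3} are what an anisotropic drift produces at large scales. Consider
\begin{align}\label{dd}
dX=b(X_t)dt+\sqrt2\,dW,\qquad
\E\,b(x)\otimes b(0)=\epsilon^2\int_0^1r\,dr\int\cos(r\omega\cdot x)\,\Gamma(\omega)\,d\omega ,
\end{align}
where $b$ is a centered stationary Gaussian field. We assume that $\Gamma$ is even and measurable, with values in the real symmetric matrices (so there is no helicity), and that
\begin{align}\label{Gamma}
K^{-1}(\id-\omega\otimes\omega)\le\Gamma(\omega)\le K(\id-\omega\otimes\omega).
\end{align}
Then $b$ is divergence-free and scales critically up to an ultraviolet cutoff. In \cite{MOW25,KOW26}, $\Gamma$ is a constant multiple of $\id-\omega\otimes\omega$. By Lemma~\ref{Lshape} below, there is a unique positive definite matrix $a_\infty$ with
\begin{align}\label{fix}
a_\infty=\cR(a_\infty),\qquad\cR(a):=\int\frac{\Gamma(\omega)}{\omega\cdot a\omega}\,d\omega .
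\end{align}
We associate with $\Gamma$ the Brownian motion
\begin{align}\label{BGamma}
B:=a_\infty^{1/2}\bar Ba_\infty^{-1/2},\qquad\text{where}\quad
\E(y\cdot\bar B_1x)^2=\int\frac{(\omega\cdot y)^2\;x\cdot\Gamma(\omega)x}{(\omega\cdot a_\infty\omega)^2}\,d\omega .
\end{align}
It is trace-free and satisfies \ref{B2} because $\Gamma(\omega)\omega=0$. It satisfies \ref{B3} because \eqref{fix} reads $\E\bar B_1^*a_\infty\bar B_1=a_\infty$.

Let $u(x,t)$ be the expectation with respect to $W$ of $X_t$ started at $x$. We abbreviate $\nabla u=(\partial_iu^j(0,t))_{ij}$ and $\langle\cdot\rangle_T=\frac1T\int_0^Tdt\,\E$, and set
\begin{align*}
\mu_T(\gamma):=\frac{\big\langle|\nabla u|^2I\big(|\nabla u|^2\le\langle|\nabla u|^2\rangle_T^\gamma\big)\big\rangle_T}{\langle|\nabla u|^2\rangle_T}.
\end{align*}

\begin{proposition}[Anisotropic drifts]\label{P4}
Assume \eqref{dd}, \eqref{Gamma} and $0<\epsilon\le\epsilon_0(n,K)$, and let $\kappa$ be given by \eqref{kappa} and \eqref{BGamma}. Then $\langle|\nabla u|^2\rangle_T\sim\sqrt{1+\epsilon^2\ln T}$ for $T\ge1$, and
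\begin{align*}
\limsup_{T\uparrow\infty}\mu_T(\gamma)&\le C\epsilon^2&&\text{if }\gamma<\tfrac{n+4}{n+2}+c_0\kappa,\\
\liminf_{T\uparrow\infty}\mu_T(\gamma)&\ge1-C\epsilon^2&&\text{if }\kappa=0\text{ and }\gamma>\tfrac{n+4}{n+2}.
\end{align*}
\end{proposition}

\noindent
So the $\sqrt{\ln T}$ law is common to all these ensembles, while the height of the peaks that carry the second moment is not. For example, take $n=2$, $\omega=(\cos\varphi,\sin\varphi)$ and $\Gamma=2(1+\eta\cos4\varphi)\,\omega^\perp\otimes\omega^\perp$ with $|\eta|<1$. Then $a_\infty=\id$ for every $\eta$, but $\kappa=\eta^2/8$. As in \cite{MOW25}, we transfer only the non-tightness to $\nabla u$, and not the quadratic exponent in \eqref{univ}.

\medskip\noindent
Earlier computations of these exponents rely on symmetry. The lognormal law of $|F_\tau\theta|$ under \ref{B1} goes back to the theory of isotropic flows \cite{L85,BH86}. Chetrite, Delannoy and Gaw\k{e}dzki \cite{CDG07} reduced the planar case with square symmetry, which includes Remark~\ref{R}, to a Lam\'e operator and showed that its large deviations are not Gaussian. Armstrong and Zahedi \cite{AZ26} recently obtained $\chi$, to leading order, for rotation-invariant drifts slightly beyond the critical scaling. They explain it as the only quadratic polynomial compatible with the second moment and with incompressibility. Proposition~\ref{P1} turns this interpolation into an inequality that holds when $\Lambda$ is not quadratic.

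For general noise, \cite{BBP22,LLZ26} bound the almost sure Lyapunov exponent by Fisher information. The closest inequality we know is the parabolic bound of stochastic thermodynamics \cite{PBS16,GHPE16}. In our setting it corresponds to the tangent at $\chi=0$ in Proposition~\ref{P1}, and so gives no lower bound in terms of $\Lambda(1)$.

Several ideas in the proofs are borrowed. Lemma~\ref{Lconv} is a finite-time counterpart, without ellipticity, of the variational formulas of Holland \cite{H78} and Nadin \cite{N10} for non-symmetric principal eigenvalues. Its proof uses Nelson's current and osmotic velocities \cite{N67} and a rescaling of the current as in \cite{GHPE16}. The time reversal in Lemma~\ref{Lrefl} is a symmetry of Gallavotti--Cohen type, see \cite{CDG07}. Lemma~\ref{Lhom} adapts the scale-by-scale homogenization of \cite{CMOW22,MOW25} to a tensorial diffusivity.

\section{Strategy of Proof}

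\noindent
The differential inequalities of \cite{KOW26} cannot be recovered from \ref{B2} and \ref{B3} pointwise. Indeed, let $n=2$, start outside $\mathbf{SO}(2)$, and take $dB=e\otimes e'\,dw^1+e'\otimes e\,dw^2$, where $e,e'$ are the current unit eigenvectors of $F^*F$. Both conditions then hold conditionally at each instant, and yet $d|F|^2=|F|^2d\tau$ is deterministic. So we must use that the covariance does not depend on $F$. We do so through the adjoint equation on the sphere.

\medskip\noindent
Let $h_k(\theta):=\theta\cdot A_k\theta$, and let $V_k$ be the derivative along the tangent field $A_k\theta-h_k\theta$. Since $\tr A_k=0$, this field has divergence $-nh_k$, so that
\begin{align}\label{adj}
V_k^*=-V_k+nh_k\quad\text{in }L^2(d\theta).
\end{align}
We treat $h=(h_k)$ and $V=(V_k)$ as vectors indexed by $k$. The function $x\mapsto\E|F_\tau x|^{2p}$ is homogeneous and evolves under $\frac12\sum_k(A_kx\cdot\nabla)^2$. We parametrize its degree by
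\begin{align}\label{s}
s:=2p+\frac n2,\qquad\text{so that}\qquad s^2=\frac{n^2}4+2(n+2)\chi(p).
\end{align}
For every real $s$, the function $\psi_s(\tau,\theta):=\E|F_\tau\theta|^{s-n/2}$ is smooth and positive, because $F^{\pm1}$ has moments of all orders. It solves
\begin{align}\label{L}
\partial_\tau\psi_s=\cL_s\psi_s,\quad\psi_s(0)=1,\qquad\cL_s:=\frac12\sum_k\Big(V_k+\big(s-\tfrac n2\big)h_k\Big)^2 .
\end{align}
By \eqref{adj} we have $\cL_s^*=\cL_{-s}$. Hence $\int\psi_s(\tau-t)\psi_{-s}(t)$ does not depend on $t$, and $M_p=\int\psi_s=\int\psi_{-s}$. The main point is that these moments are convex in $s^2$, provided that time is rescaled along with $s$.

\begin{lemma}\label{Lconv}
For every centered $B$ and every $T>0$, the quantity $s\ln\int\psi_s(T/s)$ is a convex function of $s^2$ on $\{s>0\}$.
\end{lemma}

\noindent
Now assume \ref{B2} and \ref{B3}, that is, $\sum_kA_k^2=0$ and $\sum_kA_k^*A_k=\id$. From $V_kh_k=\theta\cdot A_k^2\theta+|A_k\theta|^2-2h_k^2$ we get $V\cdot h=1-2|h|^2$. Since $\delta=(n+2)|h|^2-1$, identity \eqref{adj} gives
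\begin{align}\label{div}
\int h\cdot V\zeta=\int\delta\zeta\quad\text{for smooth }\zeta,
\end{align}
and in particular $\int\delta=0$. Expanding the squares in \eqref{L} yields
\begin{align}\label{L2}
\cL_s=-\frac12\sum_kV_k^*V_k+s\,h\cdot V+\chi(p)+\frac{2p(p-1)}{n+2}\,\delta .
\end{align}
Thanks to convexity, it suffices to obtain the gain in \eqref{renyi} for a single $p$. We take $p=\frac12$, where the gain is an upper bound and can therefore be iterated in time.

\begin{lemma}\label{Lgap}
Under \ref{B2} and \ref{B3}, we have $M_{1/2}(\tau)\lesssim e^{(\chi(1/2)-c\kappa)\tau}$ for all $\tau\ge0$.
\end{lemma}

\noindent
For \eqref{half}, moments are too coarse and we pass to paths. Let $d\Phi=\circ dB\,\Phi$ with $\Phi_0=\id$, and let $x_t:=\Phi_t\theta$, where $\theta$ is uniform on the sphere and independent of $B$. Fix $\tau>0$. By It\^o's formula, \ref{B2} and \ref{B3},
\begin{align}\label{Y}
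Y:=\ln|x_\tau|^2-\tau=N_\tau-\frac S2,\qquad
N_t:=2\int_0^th\Big(\frac{x}{|x|}\Big)\cdot dw,\qquad S:=[N]_\tau .
\end{align}
As $h$ is bounded, $\Q:=e^Y\PP$ is a probability measure. If $\kappa=0$, the clock $S$ is equal to
\begin{align*}
v:=\frac{4\tau}{n+2}.
\end{align*}
In general it is random. The next lemma shows that under $\Q$ it rarely falls behind $v$ by more than $O(1)$, however large $\tau$ is.

\begin{lemma}\label{Lrefl}
The matrices $\Phi_\tau$ and $F_\tau$ have the same law. Under \ref{B2} and \ref{B3}, for every integer $0\le j<v$ and every interval $J$ of length one,
\begin{align*}
\Q(S<v-j)\le e^{-3j},\qquad
\Q\big(Y\in J,\ v-j-1\le S<v-j\big)\lesssim\frac{e^{-3j}}{\sqrt{v-j+1}} .
\end{align*}
\end{lemma}

\noindent
For Proposition~\ref{P4}, the new feature compared to \cite{MOW25} is that the effective diffusivity is a matrix, whose shape $\hat a$ changes with the scale.

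\begin{lemma}\label{Lshape}
Under \eqref{Gamma}, equation \eqref{fix} has a unique positive definite solution, and $a_\infty\sim\id$. The solution of $\frac{d\hat a}{d\tau}=\cR(\hat a)-\hat a$, $\hat a_0=\id$, exists for all $\tau\ge0$. It satisfies $\hat a_\tau\sim\id$ and $|\hat a_\tau-a_\infty|\lesssim e^{-c\tau}$.
\end{lemma}

\noindent
As a result, $\nabla u$ is close to a geometric Brownian motion $\tilde F$ with time-dependent covariance. After an initial layer, $\tilde F$ is in turn close to the motion driven by \eqref{BGamma}.

\begin{lemma}\label{Lhom}
Under the assumptions of Proposition~\ref{P4}, there is an $\mathbf{SL}(n)$-valued process $\tilde F$ with $\E\tilde F_\tau^*\tilde F_\tau=e^\tau\hat a_\tau$ such that
\begin{align}\label{hom1}
\big\langle|\nabla u-\tilde F_\tau|^2\big\rangle_T\lesssim\epsilon^2e^\tau\qquad\text{for }T\ge1\text{ and }e^{2\tau}=1+\epsilon^2\ln T .
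\end{align}
For every $\tau_0\ge0$ there is a solution $F$ of \eqref{F}, with $B$ distributed as in \eqref{BGamma} and independent of $\tilde F_{\tau_0}$, such that
\begin{align}\label{hom2}
\E\big|\tilde F_\tau-\tilde F_{\tau_0}a_\infty^{-1/2}F_{\tau-\tau_0}a_\infty^{1/2}\big|^2\lesssim e^{\tau-c\tau_0}\qquad\text{for }\tau\ge\tau_0 .
\end{align}
\end{lemma}

\section{Proofs}

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{Lconv}]
Fix $s>0$. For $r>0$ and $0\le t\le T$, put
\begin{align*}
f^r_t:=\psi_r\Big(\frac{T-t}r\Big),\qquad g_t:=\psi_{-s}\Big(\frac ts\Big),\qquad\rho_t:=\frac{f^s_tg_t}{\int f_0^s}.
\end{align*}
By duality, each $\rho_t$ is a probability density. With $\alpha^r:=V\ln f^r+(r-\frac n2)h$ and $\beta:=V\ln g-(s+\frac n2)h$, equation \eqref{L} becomes
\begin{align}\label{HJ}
\partial_t\ln f^r=-\frac1{2r}\big(V\cdot\alpha^r+|\alpha^r|^2\big),\qquad
\partial_t\ln g=\frac1{2s}\big(V\cdot\beta+|\beta|^2\big).
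\end{align}
Introduce the current and osmotic velocities
\begin{align*}
j:=\frac{\alpha^s-\beta}{2s},\qquad o:=\frac{\alpha^s+\beta}2=\frac12(V\ln\rho-nh).
\end{align*}
From \eqref{HJ} we obtain $\partial_t\ln\rho=-V\cdot j-2j\cdot o$. Together with \eqref{adj}, this gives for smooth $\zeta$
\begin{align}\label{ibp}
\int\rho\,V\zeta=-2\int\rho\,o\,\zeta,\qquad\int\zeta\,\partial_t\rho=\int\rho\,j\cdot V\zeta .
\end{align}
Set $y:=\alpha^r-o$, so that $V(\ln f^r-\frac12\ln\rho)=y-rh$. By \eqref{HJ}, \eqref{ibp} and $\int\partial_t\rho=0$,
\begin{align*}
\frac d{dt}\int\rho\Big(\ln f^r-\frac12\ln\rho\Big)
&=\int\rho\Big(j\cdot(y-rh)-\frac{|y|^2-|o|^2}{2r}\Big)\\
&=\int\rho\Big(-r\big(j\cdot h-\tfrac12|j|^2\big)+\frac{|o|^2}{2r}-\frac{|y-rj|^2}{2r}\Big).
\end{align*}
We drop the last term, which vanishes for $r=s$, and integrate in $t$ using $f_T^r=1$. With
\begin{align*}
H_t:=\int\rho_t\ln\rho_t\ge0,\quad
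E:=\int_0^T\!dt\int\rho\big(j\cdot h-\tfrac12|j|^2\big),\quad
D:=\frac12\int_0^T\!dt\int\rho|o|^2,
\end{align*}
none of which depends on $r$, the result is
\begin{align*}
\int\rho_0\ln f_0^r\ge rE-\frac Dr+\frac12(H_0-H_T).
\end{align*}
Jensen's inequality gives $\ln\int f_0^r\ge\int\rho_0\ln f_0^r-H_0$, again with equality for $r=s$, since $g_0=1$. Therefore
\begin{align*}
r\ln\int\psi_r(T/r)\ \ge\ r^2E-D-\frac r2(H_0+H_T),\qquad\text{with equality for }r=s .
\end{align*}
The right-hand side is convex in $r^2$ because $H_0+H_T\ge0$. Letting $s$ vary, we see that the left-hand side is a supremum of convex functions of $r^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lgap}]
Let $s=\frac{n+2}2$, $\chi_0:=\chi(\frac12)$ and $g_t:=e^{-\chi_0t}\psi_{-s}(t)$, so that $\int g_t=e^{-\chi_0t}M_{1/2}(t)$. The parameter $-s$ corresponds to $p=-\frac{n+1}2$, for which $\chi(p)=\chi_0$. Hence \eqref{L2} gives
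\begin{align}\label{g}
\partial_tg=-\frac12\sum_kV_k^*V_kg-s\,h\cdot Vg+\frac sq\,\delta g,\qquad q:=\frac{(n+2)^2}{(n+1)(n+3)}\in(1,2).
\end{align}
We test with $qg^{q-1}$. The last two terms cancel by \eqref{div}, which leaves
\begin{align*}
\frac d{dt}\int g^q=-\frac{q(q-1)}2\int g^{q-2}|Vg|^2 .
\end{align*}
Thus $\int g^q\le1$, and so $\int g\le1$ and $\int g^{2-q}\le1$. This settles the case $\kappa=0$, and we assume $\kappa>0$ from now on. By Cauchy--Schwarz,
\begin{align}\label{diss}
\int_0^\infty dt\Big(\int|Vg|\Big)^2\le\int_0^\infty dt\int g^{q-2}|Vg|^2\lesssim1 .
\end{align}
Next we test \eqref{g} with $\delta$:
\begin{align*}
\frac sq\int\delta^2g=\frac d{dt}\int\delta g+\int\Big(\frac12V\delta+s\delta h\Big)\cdot Vg .
\end{align*}
Since $\sum_k|A_k|^2=n$ and $\delta$ is a polynomial of degree at most four, we have $|h|\lesssim1$ and $|\delta|+|V\delta|\lesssim\sqrt\kappa\lesssim1$. Integrate up to $T:=R/\kappa$, with $R\ge1$, and use \eqref{diss}. This yields
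\begin{align*}
\frac1T\int_0^Tdt\int\frac{\delta^2}\kappa\,g\lesssim\frac{1+\sqrt T}{T\sqrt\kappa}\lesssim\frac1{\sqrt R}.
\end{align*}
Let $\nu(\eta)$ be the supremum of the measure of $\{P^2\le\eta\}$ over all polynomials $P$ on the sphere of degree at most four with $\int P^2=1$. These form a compact set, and each vanishes only on a null set. Hence $\nu(\eta)\to0$ as $\eta\downarrow0$. On $\{\delta^2\le\eta\kappa\}$ we use H\"older's inequality and $\int g^q\le1$, and on its complement the last estimate:
\begin{align*}
\frac1T\int_0^Tdt\int g\le\nu(\eta)^{1-1/q}+\frac C{\eta\sqrt R}.
\end{align*}
The function $e(t):=e^{-\chi_0t}\E|F_t|$ is submultiplicative, and $e(t)\lesssim\int g_t\le1$ by \eqref{M}. Choosing first $\eta$ and then $R$, depending only on $n$, we find $t_0\in(0,T]$ with $e(t_0)\le\frac12$. Consequently $e(\tau)\lesssim2^{-\lfloor\tau/t_0\rfloor}\lesssim2^{-\kappa\tau/R}$.
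\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lrefl}]
On $[0,\tau]$, both $B'_t:=B_{\tau-t}-B_\tau$ and $-B'$ have the law of $B$. The process $\Phi'_t:=\Phi_{\tau-t}\Phi_\tau^{-1}$ solves $d\Phi'=\circ dB'\,\Phi'$. This is clear for piecewise linear drivers and follows in general by Wong--Zakai approximation. Its inverse solves \eqref{F} with driver $-B'$ and ends at $\Phi_\tau$, which proves the first claim.

The map $\theta\mapsto\theta':=\Phi_\tau\theta/|\Phi_\tau\theta|$ has Jacobian $|\Phi_\tau\theta|^{-n}=e^{-n(Y+\tau)/2}$. Moreover $\Phi'_t\theta'=x_{\tau-t}/|x_\tau|$. So the pair $(Y,S)$ computed from $(\Phi',\theta')$ equals $(-Y-2\tau,S)$. Changing variables for fixed $B$ and then taking expectations, we obtain for $\zeta\ge0$
\begin{align*}
\E\,\zeta(Y,S)=\E\,e^{-n(Y+\tau)/2}\zeta(-Y-2\tau,S).
\end{align*}
Apply this to $e^Y\zeta$, and introduce the probability measure $\Q':=\exp\big(-\frac{n+2}2N_\tau-\frac{(n+2)^2}8S\big)\PP$. By \eqref{Y},
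\begin{align}\label{GC}
\begin{aligned}
\E_\Q\,\zeta(Y,S)&=\E\,e^{-\frac{n+2}2Y-\frac{n+4}2\tau}\zeta(-Y-2\tau,S)\\
&=\E_{\Q'}\,e^{\frac{(n+2)(n+4)}8(S-v)}\zeta(-Y-2\tau,S).
\end{aligned}
\end{align}
On $\{S<v-j\}$ the last exponential is at most $e^{-3j}$. This gives the first estimate.

Under $\Q'$, the process $N':=N+\frac{n+2}2[N]$ is a martingale with bracket $[N]$, and $Y=N'_\tau-\frac{n+3}2S$. By \eqref{GC}, the second probability in the lemma is at most
\begin{align*}
e^{-3j}\,\Q'\big(N'_\tau\in J',\ v-j-1\le S<v-j\big)
\end{align*}
for a deterministic interval $J'$ of length $\frac{n+5}2$. By the Dambis--Dubins--Schwarz theorem, on an enlarged space, $N'_\tau=\beta_S$ for a Brownian motion $\beta$ in a filtration for which $S$ is a stopping time. Given the last event, the strong Markov property puts $\beta_{v-j+1}$ within distance one of $J'$ with probability at least $c$. The unconditional probability of this is $\lesssim(v-j+1)^{-1/2}$, which concludes the proof.
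\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lshape}]
If $a$ has extreme eigenvalues $0<\alpha\le\beta$, then \eqref{Gamma} gives
\begin{align*}
\frac1\beta\,\id\lesssim\cR(a)\lesssim\int\frac{d\omega}{\max\{\alpha,\beta\omega_1^2\}}\,\id\lesssim\frac1{\sqrt{\alpha\beta}}\,\id .
\end{align*}
So the condition number of $\cR(a)$ is at most $C\sqrt{\beta/\alpha}$. Hence $a\mapsto\cR(a)/\tr\cR(a)$ maps the compact convex set $\{\tr a=1,\ \beta\le C^2\alpha\}$ into itself, and has a fixed point by Brouwer's theorem. As $\cR$ is homogeneous of degree $-1$, a multiple $a_\infty\sim\id$ of this fixed point solves \eqref{fix}.

Now let $\alpha(\tau),\beta(\tau)$ be the best constants in $\alpha a_\infty\le\hat a\le\beta a_\infty$. The matrices $\hat a-\alpha a_\infty$ and $\beta a_\infty-\hat a$ are positive semidefinite with norm $\gtrsim\beta-\alpha$. For any positive semidefinite $P$, \eqref{Gamma} implies $\int(\omega\cdot P\omega)\Gamma\gtrsim|P|\,\id$. Subtracting the integrals that define $\cR(\alpha a_\infty)$, $\cR(\hat a)$ and $\cR(\beta a_\infty)$, we deduce
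\begin{align*}
\Big(\frac1\beta+c\frac{\beta-\alpha}{\beta^2}\Big)a_\infty\le\cR(\hat a)\le\Big(\frac1\alpha-c\frac{\beta-\alpha}{\beta^2}\Big)a_\infty .
\end{align*}
The functions $\alpha,\beta$ are locally Lipschitz, and so almost everywhere
\begin{align*}
\frac{d\beta}{d\tau}\le-\Big(\beta-\frac1\alpha\Big)-c\frac{\beta-\alpha}{\beta^2},\qquad
\frac{d\alpha}{d\tau}\ge\Big(\frac1\beta-\alpha\Big)+c\frac{\beta-\alpha}{\beta^2}.
\end{align*}
Let $r:=\max\{\beta,1/\alpha\}\ge1$. Where $r=\beta$, the numbers $\beta-\frac1\alpha$ and $\beta-\alpha$ are nonnegative and one of them is at least $\beta-1$. Where $r=1/\alpha$, the numbers $\frac1\beta-\alpha$ and $\beta-\alpha$ are nonnegative and one of them is at least $1-\alpha$. Hence $r$ is non-increasing, which gives global existence and $\hat a\sim\id$, and then $\frac{dr}{d\tau}\le-c(r-1)$. The same argument, with other constants, shows that $\hat a$ converges to any positive definite solution of \eqref{fix}. So there is only one.
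\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lhom}]
We sum over repeated indices. For a skew matrix field $\sigma$ we write $(\nabla\cdot\sigma)^i=\partial_j\sigma^{ji}$, so that
\begin{align}\label{leib}
\nabla\cdot(\zeta\sigma)=\zeta\nabla\cdot\sigma-\sigma\nabla\zeta,\qquad\nabla\cdot(\nabla\cdot\sigma)=0 .
\end{align}
The stream matrix of a divergence-free field $\xi$ with spectrum in an annulus is $\sigma^{ji}=\Delta^{-1}(\partial_j\xi^i-\partial_i\xi^j)$. It satisfies $\nabla\cdot\sigma=\xi$.

\smallskip\noindent
\emph{Step 1: The drivers.} For $\ell\ge0$ set
\begin{align*}
L:=e^\ell,\qquad\lambda:=e^\tau:=\sqrt{1+2\epsilon^2\ell},\qquad\bar a:=\lambda\hat a_\tau .
\end{align*}
Then $d\tau=\epsilon^2\lambda^{-2}d\ell$ and $d\bar a=\epsilon^2\cR(\bar a)d\ell$. Let $b_\ell$ be the part of $b$ with wave numbers in $[L^{-1},1]$. As a function of $\ell$, it is a Gaussian martingale with
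\begin{align}\label{cov}
d[b(x)\otimes b(y)]=\epsilon^2L^{-2}\int\cos\big(L^{-1}\omega\cdot(x-y)\big)\Gamma(\omega)\,d\omega\;d\ell .
\end{align}
Let $\Psi$ be its stream matrix and $a:=\id+\Psi$, so that $\nabla\cdot a\nabla=\Delta+b_\ell\cdot\nabla$. Define $d\phi^j:=(-\nabla\cdot\bar a\nabla)^{-1}db^j$. Then $\bar a\nabla d\phi^j+d\Psi\,e_j$ is divergence-free, and we call its stream matrix $d\sigma^j$. All these martingales start at zero, are smooth and stationary in $x$, and have deterministic brackets. By \eqref{cov} and $\bar a\sim\lambda\,\id$,
\begin{align}\label{sizes}
\frac{d[\nabla^m\phi]}{d\ell}\lesssim\frac{\epsilon^2L^{2-2m}}{\lambda^2}\ \ (m\le2),\qquad
L^2\frac{d[b]}{d\ell}+\frac{d[\Psi]}{d\ell}+\frac1{L^2}\frac{d[\sigma]}{d\ell}\lesssim\epsilon^2 .
\end{align}
Odd derivatives of the cosine vanish at the origin. Hence, at any given point, the martingales $\Psi,\nabla\phi$ are orthogonal to $b,\nabla^2\phi$. The skew matrices $\Omega_i^j:=d[\Psi,\partial_i\phi^j]/d\ell$ do not depend on $x$ and obey $|\Omega^j_i|\lesssim\epsilon^2$. Moving the derivative by stationarity, we find
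\begin{align}\label{Omega}
\Omega_i^je_i\,d\ell=d[b,\phi^j]=d\bar a\,e_j .
\end{align}

Let $\tilde B_{ij}:=\partial_i\phi^j(0)$ and $d\tilde F=\tilde F\,d\tilde B$, $\tilde F_0=\id$. In the time $\tau$, the instantaneous covariance of $\tilde B$ is that of $\bar B$ in \eqref{BGamma}, with $\hat a_\tau$ in place of $a_\infty$. So $\tilde B$ is trace-free, the It\^o and Stratonovich forms agree, and $\tilde F\in\mathbf{SL}(n)$. The order-preserving linear map
\begin{align*}
\cA_\tau(G):=\frac{\E\,d\tilde B^*G\,d\tilde B}{d\tau}=\int\frac{\omega\cdot G\omega}{(\omega\cdot\hat a_\tau\omega)^2}\,\Gamma(\omega)\,d\omega
\end{align*}
satisfies $\cA_\tau(\bar a)=d\bar a/d\tau$. Thus $\E\tilde F^*\tilde F$ and $\bar a$ solve the same linear equation, and they coincide. By Lemma~\ref{Lshape},
\begin{align}\label{A}
\cA_\tau(a_\infty)\le(1+Ce^{-c\tau})a_\infty .
\end{align}

\smallskip\noindent
\emph{Step 2: The approximate correctors.} For each $x$, we solve the linear It\^o equations
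\begin{align*}
d\tilde\phi^j=d\phi^j+\tilde\phi^i\partial_id\phi^j,\qquad
d\tilde\sigma^j=d\sigma^j+\tilde\sigma^i\partial_id\phi^j-\tilde\phi^jd\Psi-\tilde\phi^i\Omega_i^jd\ell
\end{align*}
with zero initial data. The solutions are smooth and stationary in $x$, and all their derivatives have all moments. Define the matrices $U$ and $f$ by their columns
\begin{align}\label{f}
U^j:=e_j+\nabla\tilde\phi^j,\qquad f^j:=aU^j-\bar ae_j-\nabla\cdot\tilde\sigma^j .
\end{align}
Then $f=0$ at $\ell=0$, and
\begin{align}\label{dU}
dU^j=U^i\partial_id\phi^j+\tilde\phi^i\nabla\partial_id\phi^j .
\end{align}
By \eqref{leib}, \eqref{Omega} and the orthogonality of $\Psi$ and $\nabla^2\phi$, the three terms of $d(aU^j)$ are
\begin{align*}
a\,dU^j&=\bar a\nabla d\phi^j+\nabla\cdot(\tilde\sigma^i\partial_id\phi^j)+f^i\partial_id\phi^j+(\tilde\phi^ia+\tilde\sigma^i)\nabla\partial_id\phi^j,\\
d\Psi\,U^j&=d\Psi\,e_j-\nabla\cdot(\tilde\phi^jd\Psi)+\tilde\phi^jdb,\\
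d[\Psi,U^j]&=d\bar a\,e_j-\nabla\cdot(\tilde\phi^i\Omega_i^j)\,d\ell .
\end{align*}
Adding them and subtracting $d\bar a\,e_j+\nabla\cdot d\tilde\sigma^j$, we obtain
\begin{align}\label{df}
df^j=f^i\partial_id\phi^j+(\tilde\phi^ia+\tilde\sigma^i)\nabla\partial_id\phi^j+\tilde\phi^jdb .
\end{align}

Write $\|\cdot\|_q$ for the norm of $L^q(\PP)$. From \eqref{sizes}, the Burkholder--Davis--Gundy inequality and It\^o's formula,
\begin{align*}
\|\tilde\phi\|_4^2\lesssim\epsilon^2\int_0^\ell\big(\lambda^{-2}L^2+\|\tilde\phi\|_4^2\big)d\ell',\qquad
\frac d{d\ell}\|\tilde\sigma\|_2^2\lesssim\epsilon^2\big(L^2+\|\tilde\sigma\|_2^2+\|\tilde\phi\|_2^2\big).
\end{align*}
For small $\epsilon$ we have $\lambda^2(\ell)/\lambda^2(\ell')\le1+\ell-\ell'$ when $\ell'\le\ell$. Gronwall's lemma then gives the first two of the bounds
\begin{align}\label{bounds}
\|\tilde\phi\|_4\lesssim\frac{\epsilon L}\lambda,\qquad\|\tilde\sigma\|_2\lesssim\epsilon L,\qquad\|a\|_4\lesssim\lambda ,
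\end{align}
and the third holds because $\Psi$ is Gaussian.

By \eqref{dU} and \eqref{df}, both $E=U(0)-\tilde F$ and $E=f(0)$ solve an equation $dE=E\,d\tilde B+dN$ with $E_0=0$. The martingale $N$ is orthogonal to $\tilde B$, and $\E\,d[N]\lesssim\epsilon^4\lambda^{-2}d\ell=\epsilon^2d\tau$ by \eqref{sizes} and \eqref{bounds}. In view of \eqref{A}, the best constant $g(\tau)$ in $\E E^*E\le g\,a_\infty$ satisfies
\begin{align}\label{gron}
g(\tau)\le\int_0^\tau\big((1+Ce^{-c\tau'})g(\tau')+C\epsilon^2\big)d\tau' .
\end{align}
Hence
\begin{align}\label{res}
\E|U(0)-\tilde F|^2+\E|f|^2\lesssim\epsilon^2\lambda,\qquad\E|U|^2\lesssim\lambda .
\end{align}

\smallskip\noindent
\emph{Step 3: Proof of \eqref{hom1}.} Choose $L^2=T$. Since $\partial_tu=\Delta u+b\cdot\nabla u$, definition \eqref{f} shows that the stationary field $z:=u-x-\tilde\phi$ solves
\begin{align*}
(\partial_t-\Delta-b\cdot\nabla)z^j=\nabla\cdot f^j+(b-b_\ell)\cdot U^j,\qquad z(t=0)=-\tilde\phi .
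\end{align*}
By incompressibility, $b(X_t)$ has the law of $b(0)$, so $u-x$ has moments of all orders. The same holds for its derivatives by local Schauder estimates, whose constants are polynomial in local norms of $b$. We may therefore test with $z$ and take expectations. The transport term drops out by stationarity. Since $b-b_\ell$ is independent of $U$, we get
\begin{align*}
\frac d{dt}\E|z|^2+\E|\nabla z|^2\le\frac1T\E|z|^2+\E|f|^2+T\,\E|b-b_\ell|^2\,\E|U|^2 .
\end{align*}
Now $T\,\E|b-b_\ell|^2\lesssim\epsilon^2$ by \eqref{dd}, and $\E|\tilde\phi|^2\lesssim\epsilon^2T$ by \eqref{bounds}. Multiplying by $e^{-t/T}$, integrating over $(0,T)$ and using \eqref{res}, we find $\langle|\nabla z|^2\rangle_T\lesssim\epsilon^2\lambda$. As $\nabla z=\nabla u-U$, another use of \eqref{res} gives \eqref{hom1}.

\smallskip\noindent
\emph{Step 4: Proof of \eqref{hom2}.} Define $\bar B$ like $\tilde B$, but with $\lambda a_\infty$ in place of $\bar a$ in the definition of $d\phi$. In the time $\tau$, this is the Brownian motion $\bar B$ of \eqref{BGamma}, and $d[\tilde B-\bar B]\lesssim e^{-2c\tau}d\tau$ by Lemma~\ref{Lshape}. Let $F$ be driven by $a_\infty^{1/2}(\bar B_{\tau_0+\cdot}-\bar B_{\tau_0})a_\infty^{-1/2}$. The difference $E$ in \eqref{hom2} vanishes at $\tau_0$ and solves
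\begin{align*}
dE=E\,d\bar B+\tilde F\,d(\tilde B-\bar B).
\end{align*}
We treat the cross term by Young's inequality with weight $e^{-c\tau}$. This gives \eqref{gron} on $(\tau_0,\tau)$, with $Ce^{(1-c)\tau'}$ in place of $C\epsilon^2$. Hence $g(\tau)\lesssim e^{\tau-c\tau_0}$.
\end{proof}

\subsection{Proof of Proposition~\ref{P1}}
By Lemma~\ref{Lconv} and \eqref{s}, the quantity $\frac sT\ln M_p(T/s)$ is a convex function of $\chi(p)$ for $p\ge0$. By \eqref{M}, it converges to $\Lambda(p)$ as $T\uparrow\infty$, so the limit is convex too. The inequalities \eqref{univ} follow from $\Lambda(0)=\chi(0)=0$ and $\chi(1)=1$. \qed

\subsection{Proof of Proposition~\ref{P2}}
Fix $T>0$ and consider the convex function
\begin{align*}
\Xi(\chi):=s\ln M_p(T/s)-T\chi\qquad\text{of }\chi=\chi(p)\ge0 .
\end{align*}
Since $M_0(\tau)=1$ and $M_1(\tau)=e^\tau$ for all $\tau$, we have $\Xi(0)=\Xi(1)=0$. At the point $\chi(\frac12)\in(0,1)$, convexity and Lemma~\ref{Lgap} give $\Xi\le-(c\kappa T-C)_+$. Comparing $\Xi$ with the chords through these three points, we obtain
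\begin{align*}
\frac{\Xi(\chi)}{\chi-1}\ge\min\{\chi,1\}\,(c\kappa T-C)_+\qquad\text{for }\chi>0,\ \chi\ne1 .
\end{align*}
Moreover,
\begin{align*}
\frac{(\chi-1)\min\{\chi,1\}}{p(p-1)}=\frac{2p+n+2}{n+2}\,\min\Big\{\frac{2p+n}{n+2},\frac1p\Big\}\ge\frac2{n+2}.
\end{align*}
Given $p$ and $\tau>0$, we choose $T=s\tau$ and divide by $s\ge1$. This yields
\begin{align*}
\frac{\ln M_p(\tau)-\chi(p)\tau}{p(p-1)}\ge\frac2{n+2}(c\kappa\tau-C)_+ ,
\end{align*}
which is \eqref{renyi}. If $\kappa=0$, then $N$ in \eqref{Y} is a multiple of a Brownian motion and $S=v$. Hence $M_p(\tau)=e^{p\tau}\E e^{pY}=e^{\chi(p)\tau}$. \qed

\subsection{Proof of Proposition~\ref{P3}}
Averaging over $\theta$ shows that, under $\Q$, the matrix $\Phi_\tau$ has the law of $F_\tau$ weighted by $|F_\tau|^2/\E|F_\tau|^2$. Since $|x_\tau|\le|\Phi_\tau|$,
\begin{align}\label{mQ}
m_\tau(\gamma)=\Q\big(\tfrac1n|\Phi_\tau|^2\le e^{\gamma\tau}\big)\le\Q(Y\le y),\qquad y:=(\gamma-1)\tau+\ln n .
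\end{align}
Under $\Q$, the process $N-[N]$ is a martingale. By time change, $Y=Z_S$, where $Z$ is a Brownian motion with drift $\frac12$ and $S$ is a stopping time.

Let $\gamma=\frac{n+4}{n+2}$, so that $y=\frac v2+\ln n$. We cover $\{Z_S\le y\}$ by three events. The first is $\{Z_v\le y\}$, which has probability at most $\frac12+C/\sqrt v$.

The second is $\{S\ge v,\ Z_S\le y<Z_v\}$. The process $Z$ ever drops by $d$ below its current value with probability $e^{-d}$. So this event has probability at most
\begin{align*}
\E_\Q\,I(Z_v>y)\,e^{-(Z_v-y)}\le\frac1{\sqrt{2\pi v}} .
\end{align*}

The third is $\{S<v,\ Z_S\le y<Z_v\}$. We split it according to $v-j-1\le S<v-j$ and $y-i-1<Z_S\le y-i$, with integers $i\ge0$ and $0\le j<v$. On such a piece, $Z$ must rise by at least $i$ within time $j+1$ after $S$. By the strong Markov property and Lemma~\ref{Lrefl}, the total probability is
\begin{align*}
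\lesssim\sum_{0\le j<v}\frac{e^{-3j}}{\sqrt{v-j+1}}\sum_{i\ge0}\Q\Big(\max_{[0,j+1]}Z\ge i\Big)
\lesssim\sum_{0\le j<v}\frac{(j+1)e^{-3j}}{\sqrt{v-j+1}}\lesssim\frac1{\sqrt v}.
\end{align*}
In the last step we used $v\le(j+1)(v-j+1)$. This proves \eqref{half}.

For general $\gamma$, we combine \eqref{mQ} with \eqref{renyi} for $p=1-\eta\in(0,1)$:
\begin{align*}
m_\tau(\gamma)\le e^{\eta y}\,\E e^{(1-\eta)Y}\lesssim\exp\Big(\eta\tau\Big(\gamma-1-(1-\eta)\Big(\frac2{n+2}+c_0\kappa\Big)\Big)\Big).
\end{align*}
If $\gamma<\frac{n+4}{n+2}+c_0\kappa$, the exponent is negative for small $\eta$.

Finally, let $\kappa=0$. Then $Y=Z_v$ is Gaussian with mean $\frac{2\tau}{n+2}$ and variance $v$. The difference $\ln\frac1n|\Phi_\tau|^2-\tau-Y$ is at least $-\ln n$. It is tight under $\Q$, uniformly in $\tau$, because $\Q(|x_\tau|^2\le\frac\eta n|\Phi_\tau|^2)\le\eta$ for every $\eta>0$. The two stated limits now follow from the identity in \eqref{mQ}. \qed

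\subsection{Proof of Proposition~\ref{P4}}
Let $e^{2\tau}=1+\epsilon^2\ln T$. Lemmas~\ref{Lshape} and~\ref{Lhom} give $\E|\tilde F_\tau|^2\sim e^\tau$, and hence $\langle|\nabla u|^2\rangle_T\sim e^\tau$ for small $\epsilon$. Fix $\tau_0$ with $e^{-c\tau_0}=\epsilon^2$, and for $\tau\ge\tau_0$ put $G:=\tilde F_{\tau_0}a_\infty^{-1/2}F_{\tau-\tau_0}a_\infty^{1/2}$. By \eqref{hom1} and \eqref{hom2},
\begin{align}\label{close}
\langle|\nabla u-G|^2\rangle_T\lesssim\epsilon^2e^\tau .
\end{align}
Let $r^2:=\langle|\nabla u|^2\rangle_T^\gamma\sim_\gamma e^{\gamma\tau}$. The triangle inequality gives the pointwise bounds
\begin{align}
|\nabla u|\,I(|\nabla u|\le r)&\le|G|\,I(|G|\le2r)+|\nabla u-G|,\label{t1}\\
|\nabla u|\,I(|\nabla u|>r)&\le|G|\,I(|G|>r/2)+2|\nabla u-G|.\label{t2}
\end{align}
Conditionally on the invertible matrix $\tilde F_{\tau_0}$, the norms $|G|$ and $|F_{\tau-\tau_0}|$ are comparable, with constants that do not depend on $\tau$.

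If $\gamma<\frac{n+4}{n+2}+c_0\kappa$, we apply Proposition~\ref{P3} with a slightly larger exponent. It shows that, almost surely,
\begin{align*}
e^{-\tau}\,\E\big[\,|G|^2I(|G|\le2r)\,\big|\,\tilde F_{\tau_0}\big]\to0\qquad\text{as }T\uparrow\infty .
\end{align*}
These conditional expectations are dominated by $C|\tilde F_{\tau_0}|^2$, so their means tend to zero as well. With \eqref{close} and \eqref{t1}, this yields $\limsup\mu_T(\gamma)\lesssim\epsilon^2$.

If $\kappa=0$ and $\gamma>\frac{n+4}{n+2}$, we apply Proposition~\ref{P3} with a slightly smaller exponent. In the same way, $e^{-\tau}\E|G|^2I(|G|>r/2)\to0$. With \eqref{close} and \eqref{t2}, this yields $\limsup(1-\mu_T(\gamma))\lesssim\epsilon^2$. \qed

\end{document}
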